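# Negative Label Enhancement Is Worth One Dimension: Sharp Many-Class Minimax Limits for Uniform Complementary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLNL method of Li, Li and Jia recovers supervision from complementary labels by *positive label guessing* (PLG) and *negative label enhancement* (NLE). We determine, with the exact leading constant, how well any such recovery can work in the worst case. There are $N$ i.i.d. instances, labeled by an unknown member of a known $K$-class hypothesis class of DS dimension at most $d$. Each instance has $s\le0.9(K-1)$ uniform complementary labels. A method pays its pseudo-labeling error, plus a fixed $\lambda\in(0,1]$ times the fraction of missing negative labels that it leaves undecided. As $K\to\infty$, uniformly in $N$, $s$ and $d\ge2$, the minimax cost is

$$(1+o(1))\,\lambda\min\Big\{1,\frac{(d-1)\log K}{NI_\lambda}\Big\},$$

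where $I_\lambda$ is an explicit function of $\lambda$ and $s/(K-1)$. For methods that use PLG alone, the same formula holds with $d$ in place of $d-1$. Thus the best possible NLE saves one unit of dimension in the worst case. We also obtain the leading constant of the minimax test error. The lower bounds use randomly masked linear codes. The matching method is not computationally efficient.

## 1 Introduction

In complementary label learning (CLL), an annotator names classes to which an instance does not belong (Ishida et al., 2017; Feng et al., 2020). Li et al. (2025) treat CLL as a recovery problem. Their method, PLNL, guesses the positive label of confident instances and adds negative labels to the others. They measure the result by the error rate $\epsilon$ and the average size $\bar s$ of the enhanced negative sets. Their generalization bound improves as $\epsilon$ falls and $\bar s$ grows.

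Their bounds on $\epsilon$ rest on assumptions about the data and the learned neighborhoods, and do not involve the sample size. Two questions therefore remain. What tradeoff between $\epsilon$ and $\bar s$ can $N$ examples support? How much of it requires NLE, as opposed to guessing some positive labels and leaving the other instances alone?

Related work falls into three groups. The first studies prediction from weak labels. Ishida et al. (2017) and Feng et al. (2020) prove estimation bounds of order $N^{-1/2}$. For realizable data, the analysis of Liu and Dietterich (2014) gives test error $dK/(sN)$ up to logarithmic factors. Gentile and Helmbold (2001) and van Rooyen and Williamson (2018) prove lower bounds from the information lost in annotation. The second group studies ordinary labels. The sharp binary constant is due to Haussler et al. (1994) and Li et al. (2001). For many classes, Hanneke et al. (2026) and Pabbaraju (2026) recently obtained optimal bounds in terms of the DS dimension, and we use both. The third group studies partial decisions, including rejection (Chow, 1970), list prediction (Charikar and Pabbaraju, 2023) and candidate set pruning (He et al., 2024). To our knowledge, none of these works determines the recovery tradeoff or the leading constant of the CLL test error.

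All our results concern realizable data, uniform complementary sets of size $s\le0.9(K-1)$, fixed $\lambda$, and $K\to\infty$. The contributions are the following.

- *A sharp limit for label recovery.* For $d\ge2$, we find the minimax cost up to a factor $1+o(1)$ at every sample size.
- *The value of NLE.* Forbidding NLE changes the effective dimension from $d-1$ to $d$. PLG alone is therefore asymptotically minimax when $d$ is also large.
- *A regime with no recovery.* For $d\ge2$ and $s=o(K)$, there are classes on which about $(d-1)K\log K/s$ examples allow essentially nothing better than adding negative labels at random.
- *A sharp test error.* For $s=o(K)$, the minimax test error is $(1+o(1))\min\{1,dK\log K/(sN)\}$.

## 2 Preliminaries

**Complementary Label Learning.** Let $\mathcal X$ be countable and let $\mathcal H\subseteq[K]^{\mathcal X}$ be known. Instances $x_1,\dots,x_N$ are drawn independently from an unknown distribution $P$. Their labels are $y_i=h(x_i)$ for an unknown $h\in\mathcal H$. We observe the pairs $(x_i,\bar Y_i)$, where the $\bar Y_i$ are independent uniform $s$-subsets of $[K]\setminus\{y_i\}$. Throughout,

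$$s\ge1,\qquad q=\frac{s}{K-1}\le0.9.$$

An example *refutes* a classifier $g$ if $g(x)\in\bar Y$. This has probability $q$ if $g(x)\ne h(x)$, and probability zero otherwise. For a measure $\nu$, write $\mathrm{err}_\nu(g)=\nu(g\ne h)$. The error of a distribution over classifiers is its average error.

**DS Dimension.** A nonempty set of vectors is a *pseudo-cube* if, for each member and each coordinate, another member differs from it in exactly that coordinate. The DS dimension of $\mathcal H$ is the largest number of points on which the restriction of $\mathcal H$ contains a pseudo-cube (Daniely and Shalev-Shwartz, 2014). We use two facts about classes of DS dimension at most $d$, where $d\ge1$.

**Fact 1** (Hanneke et al., 2026, Theorem 2.1). *On $n$ points, $\mathcal H$ has at most $\sum_{i\le d}\binom ni(K-1)^i\le2^nK^d$ labelings.*

**Fact 2** (Pabbaraju, 2026). *The one-inclusion learner $\mathcal A$, which ignores the order of its input, has expected error at most $d/(n+1)$ from $n$ i.i.d. examples correctly labeled by any $h\in\mathcal H$.*

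On inputs inconsistent with $\mathcal H$, let $\mathcal A$ return a fixed classifier.

**Negative Label Recovery.** A *recovery rule* is any randomized map from the dataset to nonempty sets $C_i\subseteq[K]\setminus\bar Y_i$. The enhanced negative set of instance $i$ is $[K]\setminus C_i$. The two quantities of Li et al. (2025), and the undecided fraction $u$, are

$$\epsilon=\frac1N\sum_i\mathbb I(y_i\notin C_i),\qquad \bar s=\frac1N\sum_i(K-|C_i|),\qquad u=\frac{K-1-\bar s}{K-1-s}.$$

For fixed $\lambda\in(0,1]$, define

$$R_\lambda(\mathcal H)=\inf_{\text{rules}}\ \sup_{P,\ h\in\mathcal H}\mathbb E[\epsilon+\lambda u].$$

The cost $\epsilon+\lambda u$ is the average over instances of

$$\mathbb I(y_i\notin C_i)+\lambda\frac{|C_i|-1}{K-1-s}.\tag{1}$$

A *PLG rule* either makes $C_i$ a singleton or leaves the instance *unchanged*, meaning $C_i=[K]\setminus\bar Y_i$. For such a rule, $1-u$ is the selected ratio of Li et al. Define $R^{\rm PLG}_\lambda(\mathcal H)$ by restricting the infimum to PLG rules. Leaving every instance unchanged shows that $R_\lambda\le R_\lambda^{\rm PLG}\le\lambda$.

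**Notation.** Logarithms are natural. Put $w=1-q+q\lambda$ and $a=\lambda/w\in[\lambda,1]$, and define

$$I=I_\lambda=\log\frac{w}{1-q}+\frac{q\lambda}{w}\log\frac1\lambda=-aq\log\big(a(1-q)\big)-(1-aq)\log(1-aq).\tag{2}$$

The two expressions agree because $1-aq=(1-q)/w$. We also have

$$\frac{a(1-q)}{1-aq}=\lambda,\qquad \frac{\lambda q}2\le I\le10q.\tag{3}$$

Finally, put

$$\kappa=\log K,\qquad\delta=\kappa^{-1/8},\qquad\theta=\frac{d\kappa}{Nq}.$$

Constants in $O(\cdot)$ depend only on $\lambda$, and $K$ is large in terms of $\lambda$. Every $o(1)$ is taken as $K\to\infty$, uniformly in $N,d,s$.

## 3 Proposed Method

The method handles each instance $(x,\bar Y)$ by training on the other $N-1$ examples. It sets aside $\lceil5\delta N\rceil$ of them as a reserve.

Let $\nu=fP$ for a known function $f:\mathcal X\to[0,1]$. To draw a *batch of intensity $n\nu$*, take a Poisson$(n)$ number of unused reserve examples and keep each with probability $f(x)$. If the reserve runs out, the instance is left unchanged.

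### 3.1 A Prior Built from Refutations

A global cover of $\mathcal H$ would introduce a factor $\log N$. We avoid it by letting complementary labels locate the mistakes of a preliminary classifier, so that only the labels at those locations must be guessed. Running a learner on all guessed labelings is an idea of Hopkins et al. (2022), which we localize here.

**Local prior.** Given a classifier $g$, a measure $\nu$ and $m>0$, form two multisets:

- $U$ contains the instances of a batch of intensity $2m\nu$.
- $V$ contains the instances of the examples that refute $g$ in a batch of intensity $(m/q)\nu$.

A random choice $\omega$ selects a uniform subset of $U$ and labels it by $g$. It also labels $V$, in one of two modes.

- In *class mode*, it picks a uniform labeling among those that $\mathcal H$ induces on $V$.
- In *list mode*, lists $\Lambda(x)$ are supplied. Each point of $V$ independently receives a uniform element of $\Lambda(x)\cup\{\text{discard}\}$.

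Let $g_\omega$ be the output of $\mathcal A$ on the resulting sample. The *local prior* $\pi$ is the law of $\omega$.

**Reweighting.** Given a fresh batch, let $Z(\omega)$ count its examples that refute $g_\omega$. Reweighting at rate $\beta$ replaces $\pi$ by $\hat\pi\propto\pi e^{-\beta Z}$.

### 3.2 Training

**Stage 1: warm-up.** Put $n_j=2^{j-J}\delta N/4$, with $J\ge1$ large enough that $qn_0\le6d\kappa$. Start from any classifier. For $j=1,\dots,J$, build its class-mode local prior with $\nu=P$ and $m=qn_j/24$. Reweight at rate $1$ on a batch of intensity $n_jP$, and draw the next classifier. Call the final one $g_0$.

**Stage 2: prior.** Build the class-mode local prior $\pi$ of $g_0$, with $\nu=P$ and $m=m_*:=d/(\delta^2\theta)$.

**Stage 3: sequential updates.** Process the $n=N-1-\lceil5\delta N\rceil$ nonreserve examples $(x_t,\bar Y_t)$ in order. Let $Z_t(\omega)$ count refutations among the first $t$. Define

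$$\pi_t\propto\pi\,\delta^{Z_{t-1}},\qquad p_t(c\mid x)=\pi_t\{\omega:g_\omega(x)=c\},$$

$$\ell_t=-\log\big(1-(1-\delta)p_t(\bar Y_t\mid x_t)\big),\qquad L_t=\sum_{i<t}\ell_i.$$

In the full method, round $t$ is *early* if $L_t\le(d-1)\kappa$, and *late* otherwise. In the PLG version, every round is early.

Draw $T$ uniformly from $[n]$, and let $c^*(x)$ maximize $p_T(\cdot\mid x)$.

### 3.3 Positive Label Guessing

If $T$ is early, put $I'=I-820\delta q$ and define

$$\Lambda(x)=\{c^*(x)\}\cup\{c:p_T(c\mid x)\ge\delta\},$$

$$r(x)=\min\Big\{1,\frac{-\log\big(1-(1-\delta)q(1-p_T(c^*(x)\mid x))\big)}{I'}\Big\}.\tag{4}$$

Let $\nu=(1-r)P$. Build the list-mode local prior of $g_0$ with these lists and $m=m_*$. Reweight it at rate $\delta$ on a batch of intensity $\delta N\nu$, and draw a classifier $g$.

With probability $r(x)$, leave the instance unchanged. Otherwise output $\{g(x)\}$, unless $g(x)\in\bar Y$, in which case the instance is again left unchanged.

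### 3.4 Negative Label Enhancement

If $T$ is late, put $\tau=1/(\delta K)$ and

$$\Lambda^+(x)=\{c^*(x)\}\cup\{c:p_T(c\mid x)\ge\tau\}.$$

Output $\Lambda^+(x)\setminus\bar Y$. If this set is empty, output any singleton outside $\bar Y$.

This step saves one dimension. Accurate classifiers start with weight about $K^{-d}$. Guessing needs that weight to approach one, whereas a list of $o(K)$ labels needs it only to exceed $1/K$ by a growing factor.

## 4 Theoretical Analysis

All statements use the model and the asymptotic conventions of Section 2.

### 4.1 Upper Bound

**Theorem 1.** *Let $\mathcal H$ have DS dimension at most $d$, where $d\ge1$. Then*

$$R_\lambda^{\rm PLG}(\mathcal H)\le(1+o(1))\,\lambda\min\Big\{1,\frac{d\log K}{NI_\lambda}\Big\}.$$

*If $d\ge2$, then*

$$R_\lambda(\mathcal H)\le(1+o(1))\,\lambda\min\Big\{1,\frac{(d-1)\log K}{NI_\lambda}\Big\}.$$

*If $d=1$, then $R_\lambda(\mathcal H)=o\big(\log K/(NI_\lambda)\big)$.*

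***Remark.*** The proof is in Appendix A. There is no $\log N$ term, so the constants remain valid when $N$ is arbitrarily large compared with $K$.

### 4.2 Lower Bound

**Theorem 2.** *For all $N,s$ and $d\ge1$, there is a finite class $\mathcal H$ of DS dimension at most $d$ with*

$$R_\lambda^{\rm PLG}(\mathcal H)\ge(1-o(1))\,\lambda\min\Big\{1,\frac{d\log K}{NI_\lambda}\Big\}.$$

*If $d\ge2$, there is also such a class with*

$$R_\lambda(\mathcal H)\ge(1-o(1))\,\lambda\min\Big\{1,\frac{(d-1)\log K}{NI_\lambda}\Big\}.$$

*The classes may depend on $K,N,d,s,\lambda$. Each bound holds for one known distribution $P$, on average over a random target.*

The proof is in Appendix B.

***Remark (no recovery).*** Take $\lambda=1$, $d\ge2$ and $N\le(d-1)\log K/\log\frac1{1-q}$. On the hard class, every rule satisfies

$$\mathbb E\epsilon\ge\frac{\mathbb E\bar s-s}{K-1-s}-o(1).$$

Adding labels at random does equally well. For example, adding a tenth of the remaining labels, as PLNL aims to do for under-confident instances, incurs error at least $0.1-o(1)$. The hard class need not satisfy the assumptions of Li et al., so the bound shows that their error guarantees need assumptions beyond realizability at this sample size.

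***Remark (the price of precision).*** For $s=o(K)$ we have $I_\lambda=(1+o(1))q\lambda(1+\log(1/\lambda))$. Put $\vartheta=(d-1)K\log K/(sN)$, with $d\ge2$. The minimax cost is then

$$(1+o(1))\min\Big\{\lambda,\frac{\vartheta}{1+\log(1/\lambda)}\Big\}.$$

Fix $A\ge1$, take $\lambda=A^{-2}$, and suppose $\vartheta\le A^{-2}$. On the hard class, any rule with $\mathbb Eu\le A\vartheta$ has

$$\mathbb E\epsilon\ge\vartheta\Big(\frac1{1+2\log A}-\frac1A-o(1)\Big).$$

Thus a large allowance of undecided labels lowers the worst-case error by only a factor $O(\log A)$.

### 4.3 Generalization Bound

**Corollary 1.** *Over classes of DS dimension at most $d$, where $d\ge1$, the largest minimax expected test error from $N$ complementary-labeled examples is*

$$(1+o(1))\min\Big\{1,\frac{d\log K}{N\log\frac{K-1}{K-1-s}}\Big\}.$$

The proof is in Appendix C.

## 5 Conclusion

For realizable data with uniform complementary labels and many classes, we determined the minimax cost of negative label recovery with and without NLE. To leading order, the two differ by one unit of DS dimension. A substantial gain from NLE in a large model must therefore come from features that this analysis leaves out, such as favorable data, few classes or limited computation.

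Our bounds converge slowly in $K$ and give no numerical prediction for $K=10$ or $K=100$. Exact constants for fixed $K$, biased annotation and efficient algorithms remain open.

## A Proof of Theorem 1

We first analyze the local prior.

**Lemma 1.** *Let $e=\mathrm{err}_\nu(g)$. There is a nonempty set $G$ of choices $\omega$, depending on $h$ and the batches, for which $\rho=\pi(\cdot\mid G)$ satisfies the following.*

1. *In class mode, $\mathbb E\,\mathrm{err}_\nu(\rho)\le d/m$. Moreover, $\log(1/\pi(G))\le d\kappa+X_0$, where $X_0\ge0$ and $\mathbb EX_0\le3me$.*
2. *In list mode with lists of size at most $L$, we have $\mathbb E\,\mathrm{err}_\nu(\rho)\le d/m+\nu(h\notin\Lambda)$ and $\mathbb E\log(1/\pi(G))\le(2+\log(L+1))me$.*

*Proof.* Let $N_U$ count the points of $U$ on which $g$ errs. Then $\mathbb EN_U=2me$ and $\mathbb E|V|=me$.

In class mode, let $G$ require that none of these $N_U$ points is selected and that $V$ is labeled by $h$. Fact 1 gives $\pi(G)\ge2^{-N_U-|V|}K^{-d}$. Take $X_0=(N_U+|V|)\log2$.

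Now draw the batches and then $\omega\sim\rho$. The selected part of $U$ is a Poisson process of intensity $m\nu$ on $\{g=h\}$. The multiset $V$ is an independent Poisson process of intensity $m\nu$ on $\{g\ne h\}$. Their union is a correctly labeled Poisson sample of intensity $m\nu$. Its size $M$ is Poisson with mean $m\nu(\mathcal X)$, so Fact 2 bounds the expected error by

$$\nu(\mathcal X)\,d\,\mathbb E\frac1{M+1}\le\frac dm.$$

In list mode, keep the same condition on $U$. Require each point of $V$ to receive its true label if that label is in its list, and to be discarded otherwise. Then $\pi(G)\ge2^{-N_U}(L+1)^{-|V|}$. The previous argument applies to $\nu$ restricted to $\{g=h\}\cup\{h\in\Lambda\}$. The remaining region has mass at most $\nu(h\notin\Lambda)$. ∎

The next lemma is a standard PAC-Bayesian estimate (Catoni, 2007).

**Lemma 2.** *Fix $\pi$ and $\rho=\pi(\cdot\mid G)$. Reweight at rate $\beta$ on a batch of intensity $n\nu$, or on exactly $n\ge1$ examples if $\nu=P$. Then*

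$$\mathbb E\,\mathrm{err}_\nu(\hat\pi)\le\frac1{1-e^{-\beta}}\Big(\beta\,\mathrm{err}_\nu(\rho)+\frac{\log(1/\pi(G))}{nq}\Big).$$

*Proof.* Write $e_\omega=\mathrm{err}_\nu(g_\omega)$ and $c=(1-e^{-\beta})nq$. The count $Z(\omega)$ is Poisson or binomial with mean $nqe_\omega$. Hence $\mathbb E\exp(ce_\omega-\beta Z(\omega))\le1$. By Jensen's inequality,

$$c\,\mathrm{err}_\nu(\hat\pi)\le\log\mathbb E_{\hat\pi}\exp(ce_\omega)=\log\mathbb E_\pi\exp(ce_\omega-\beta Z)-\log\mathbb E_\pi\exp(-\beta Z).$$

The first term has nonpositive expectation. The second, with its minus sign, is at most $\log(1/\pi(G))+\beta\,\mathbb E_\rho Z$. Take expectations and divide by $c$. ∎

For a distribution $p$ on $[K]$, define

$$F(p,y)=\mathbb E\big[-\log(1-(1-\delta)p(\bar Y))\big],$$

where $\bar Y$ is a uniform complementary set for $y$. Jensen's inequality gives

$$F(p,y)\ge-\log\big(1-(1-\delta)q(1-p(y))\big)\ge(1-\delta)q(1-p(y)).\tag{5}$$

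The next lemma supplies the sharp constant. Charging randomized abstention to the loss of exponential weights follows the approach of Neu and Zhivotovskiy (2020).

**Lemma 3.** *Let $c^*,\Lambda,r$ be computed from $p$ as in Section 3.3. For every label $y$,*

$$\lambda r+w(1-r)\mathbb I(y\notin\Lambda)\le\frac\lambda{I'}F(p,y).$$

*Proof.* Put $z=1-p(c^*)$, $t=(1-\delta)qz$ and $f=-\log(1-t)$, so that $r=\min\{1,f/I'\}$. By (5), $F(p,y)\ge f$. This proves the claim when $y\in\Lambda$ or $r=1$.

Suppose that $y\notin\Lambda$ and $r<1$. Then $y\ne c^*$ and $p(y)<\delta$. Put $t'=t+40\delta q$, which lies in $(0,0.95]$ for large $K$.

The event $c^*\in\bar Y$ has probability $q$. Conditional on it, the mean of $p(\bar Y)$ is

$$1-z+(z-p(y))\frac{s-1}{K-2}\ge1-z(1-q)-2\delta.$$

Since $z\le t/q+\delta$, the conditional mean of $1-(1-\delta)p(\bar Y)$ is at most

$$z(1-q)+3\delta\le\frac{(1-q)t}q+4\delta\le\frac{(1-q)t'}q.$$

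Conditional on $c^*\notin\bar Y$, the mean of $(1-\delta)p(\bar Y)$ is

$$(1-\delta)(z-p(y))\frac s{K-2}\ge t-\delta q=t'-41\delta q.$$

Apply Jensen's inequality in both cases. The function $v\mapsto-\log(1-v)$ is $20$-Lipschitz for $v\le0.95$, so

$$F(p,y)\ge q\log\frac q{(1-q)t'}-(1-q)\log(1-t')-820\delta q,$$

$$f\ge-\log(1-t')-820\delta q.$$

Consequently,

$$(1-a)f+aF(p,y)\ge aq\log\frac q{1-q}-aq\log t'-(1-aq)\log(1-t')-820\delta q.$$

Over $t'\in(0,1)$, the right side is minimized at $t'=aq$. By (2), its minimum is $I'$. Using $\lambda=wa$ and $r=f/I'$, we conclude that

$$\lambda r+w(1-r)=\frac w{I'}\big(I'-(1-a)f\big)\le\frac\lambda{I'}F(p,y).\qquad∎$$

**Proof of Theorem 1.** Put $d'=d$ for the PLG version and $d'=d-1$ for the full method. We show that the expected cost (1) can be made at most

$$\frac{\lambda d'\kappa}{NI}+O(\delta\theta).\tag{6}$$

By (3), the second term is $O(\delta)$ times the first whenever $d'\ge1$. Together with the trivial bound $\lambda$, this proves all three assertions.

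If $N<\delta^{-2}$, then $\delta\theta\ge\delta^3\kappa\ge1$, and leaving everything unchanged gives (6). Assume therefore that $N\ge\delta^{-2}$. Then $n\ge(1-6\delta)N$.

*Step 1: the reserve.* Stage 1 requests at most $\sum_j2n_j\le\delta N$ examples in expectation. Each later local prior requests at most $3m_*/q=3\delta^6N\le\delta N$. The last reweighting requests $\delta N$.

The total is thus dominated by a Poisson variable of mean $4\delta N$. By Chebyshev's inequality, the reserve runs out with probability at most $4/(\delta N)=O(\delta\theta)$. We may therefore analyze the method with an unlimited reserve.

*Step 2: the warm-up.* Let $e_j$ be the expected error after round $j$, and put $m_j=qn_j/24$. For $\kappa\ge48$, Lemmas 1 and 2 give

$$e_j\le\frac{2d}{m_j}+\frac{2(d\kappa+3m_je_{j-1})}{qn_j}\le\frac{3d\kappa}{qn_j}+\frac{e_{j-1}}4.$$

Since $e_0\le1\le6d\kappa/(qn_0)$, induction yields $e_j\le6d\kappa/(qn_j)$. Hence

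$$\mathbb E\,\mathrm{err}_P(g_0)\le\frac{24\theta}\delta,\qquad m_*\,\mathbb E\,\mathrm{err}_P(g_0)\le24\delta^5d\kappa.\tag{7}$$

*Step 3: the total loss.* Let $G,\rho,X_0$ belong to the Stage 2 prior. By Lemma 1, $\mathbb E\,\mathrm{err}_P(\rho)\le\delta^2\theta$. Put

$$X=X_0+\log(1/\delta)\,\mathbb E_\rho Z_n.$$

Then (7) gives

$$\mathbb EX\le72\delta^5d\kappa+\log(1/\delta)\,Nq\delta^2\theta=O(\delta d\kappa).$$

The losses satisfy $0\le\ell_t\le\log(1/\delta)$, and they telescope to $L_t=-\log\mathbb E_\pi\delta^{Z_{t-1}}$. For $t\le n+1$, Jensen's inequality therefore gives

$$\pi_t(G)=e^{L_t}\,\pi(G)\,\mathbb E_\rho\delta^{Z_{t-1}}\ge\exp(L_t-d\kappa-X).\tag{8}$$

In particular, $\sum_t\ell_t\le d\kappa+X$.

Write $F_T=F(p_T(\cdot\mid x),h(x))$ for the instance being processed. Let $\chi_t$ be any indicator determined by $h$ and the history before round $t$. Given that history, the instance and the $t$-th example have the same law. Thus

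$$\mathbb E[\chi_TF_T]=\frac1n\,\mathbb E\sum_t\chi_t\ell_t.\tag{9}$$

Taking $\chi_t=1$ shows that $\mathbb EF_T=O(q\theta)$.

*Step 4: early rounds.* Their total loss is at most $d\kappa+X$ in the PLG version. In the full method, it is at most $(d-1)\kappa+\log(1/\delta)$. In both cases its expectation is at most $d'\kappa+O(\delta d\kappa)$.

Since $I'=(1-O(\delta))I$, Lemma 3 and (9) imply

$$\mathbb E\Big[\mathbb I(T\text{ early})\big(\lambda r(x)+w(1-r(x))\mathbb I(h(x)\notin\Lambda(x))\big)\Big]\le\frac{\lambda d'\kappa}{NI}+O(\delta\theta).\tag{10}$$

A wrong proposal $g(x)$ is refuted by the instance's own set with probability $q$. Its expected cost is therefore $q\lambda+(1-q)=w$. A correct proposal costs zero. It remains to replace the event $h(x)\notin\Lambda(x)$ in (10) by $g(x)\ne h(x)$.

Condition on Stages 1–3 and on $T$. The lists have size at most $1+1/\delta$. With $\nu=(1-r)P$, Lemmas 1 and 2 give

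$$\mathbb E\,\mathrm{err}_\nu(g)\le(1+\delta)\big(\nu(h\notin\Lambda)+\delta^2\theta\big)+O\Big(\frac{m_*\,\mathrm{err}_P(g_0)\log(1/\delta)}{\delta^2Nq}\Big).$$

By (7), the last term has expectation $O(\delta\theta)$. By (10), $\mathbb E[\mathbb I(T\text{ early})\,\nu(h\notin\Lambda)]=O(\theta)$. The replacement thus adds only $O(\delta\theta)$, and early rounds contribute at most (6).

*Step 5: late rounds.* By the definition of $\Lambda^+$ and by (5),

$$|\Lambda^+(x)|-1\le\frac{1-p_T(c^*(x)\mid x)}\tau\le\frac{\delta KF_T}{(1-\delta)q}.$$

The size term in (1) therefore contributes $O(\delta\theta)$.

An error requires $p_T(h(x)\mid x)<\tau$. We distinguish two cases.

If $\pi_T(G)\ge2\tau$, an error means that more than half the mass of $\pi_T(\cdot\mid G)$ misclassifies $x$. This distribution is $\rho$ reweighted at rate $\log(1/\delta)$ on $T-1$ examples. Apply Lemma 2 with prior $\rho$ and the whole space as the good set; the case $T=1$ is immediate. The probability of such an error is at most

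$$2\,\mathbb E\,\mathrm{err}_P\big(\pi_T(\cdot\mid G)\big)\le\frac{2\log(1/\delta)}{1-\delta}\,\delta^2\theta=O(\delta\theta).$$

If instead a late round $t$ has $\pi_t(G)<2\tau$, then (8) gives

$$(d-1)\kappa<L_t<(d-1)\kappa+X+\log(2/\delta).$$

The total loss of all such rounds is at most $X+2\log(2/\delta)$. By (5), an error implies $F_T\ge q/4$. So (9) bounds the probability of these errors by

$$\frac4{nq}\,\mathbb E\big[X+2\log(2/\delta)\big]=O(\delta\theta).$$

Late rounds therefore contribute $O(\delta\theta)$, which proves (6). ∎

## B Proof of Theorem 2

We use the soft covering lemma (Han and Verdú, 1993; Cuff, 2013). We include its proof to show that pairwise independence suffices.

**Lemma 4.** *Let $W_1,\dots,W_M$ be pairwise independent copies of a random word $W$. Let $O$ be the output of a finite channel on input $W$, with law $P_O$, and put $\iota=\log\big(\Pr(O\mid W)/P_O(O)\big)$. Let $\Delta$ be the total variation distance between $P_O$ and $M^{-1}\sum_k\Pr(\cdot\mid W_k)$. For every $\Gamma$,*

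$$\mathbb E\Delta\le\Pr(\iota>\Gamma)+\sqrt{e^\Gamma/M}.$$

*Proof.* For an output $o$, let $A_k(o)=\Pr(o\mid W_k)/P_O(o)$ and $A'_k=A_k\mathbb I(A_k\le e^\Gamma)$. Then

$$\Big(1-\frac1M\sum_kA_k\Big)_+\le(1-\mathbb EA_1')+\Big|\frac1M\sum_kA_k'-\mathbb EA_1'\Big|.$$

Averaged over $o\sim P_O$, the left side is $\Delta$ and the first term on the right is $\Pr(\iota>\Gamma)$. For each $o$, we have $\mathrm{Var}(A'_k)\le e^\Gamma\,\mathbb EA_k=e^\Gamma$. Pairwise independence bounds the expectation of the last term by $\sqrt{e^\Gamma/M}$. ∎

Put $j=0$ for PLG rules and $j=1$ for general rules, so that $d-j\ge1$. Fix $\gamma\in(0,1)$. Until the last step, $o(1)$ may depend on $\gamma$.

*Step 1: the class.* If $d\le\sqrt\kappa$, put $m=d$ and $b=1$. Otherwise put $m=\lfloor\kappa^{1/4}\rfloor$ and $b=\lfloor d/m\rfloor$. With $m'=m-j$, both cases give

$$1\le m'\le m\le\sqrt\kappa,\qquad bm\le d,\qquad bm'\ge(1-o(1))(d-j).$$

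Let $Q$ be the largest prime below $K$. The prime number theorem gives $Q=(1-o(1))K$. Identify $\mathbb F_Q\cup\{*\}$ with a subset of $[K]$, and put $n_0=\lceil\kappa^4\rceil$.

For $l\in[n_0]$, draw $v_l\in\mathbb F_Q^m$ and $z_l\in\mathbb F_Q$ uniformly. For every key $k\in\mathbb F_Q^m$, draw a mask bit $\xi_{k,l}$ with mean $a$. All draws are independent. Define the code

$$W_k(l)=\begin{cases}\langle v_l,k\rangle+z_l,&\xi_{k,l}=1,\\ *,&\xi_{k,l}=0.\end{cases}$$

The masking is modeled on the Cantor class discussed by Daniely and Shalev-Shwartz (2014).

The $Q^m$ words are pairwise independent. Each has i.i.d. coordinates with law $p$, where $p(*)=1-a$ and $p(c)=a/Q$ for $c\in\mathbb F_Q$.

Call the code *regular* if every $m$ of the vectors $v_l$ are linearly independent. It fails to be regular with probability at most $n_0^m/(Q-1)=o(1)$.

The domain consists of $b$ blocks, each a copy of $[n_0]$, and one extra point. A hypothesis chooses a key $k$ for each block and labels that block by $W_k$. The extra point always has label $*$.

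For a regular code, this class has DS dimension at most $bm$. To see this, suppose that there is a pseudo-cube on more than $bm$ points. It cannot use the extra point, so it uses $m+1$ points of one block. Choose a member with the fewest stars on those points. It has none, since its neighbor in a starred coordinate would have fewer.

Its neighbor in the first of these coordinates shares the other $m$ unmasked values. Regularity forces the two to have the same key in that block. They then agree in the first coordinate as well, a contradiction.

*Step 2: the distribution.* Spread mass

$$\phi=\min\Big\{1,\frac{(1-\gamma)bm'\kappa}{NI}\Big\}$$

uniformly over the block points, and put the rest on the extra point. Draw the target's keys independently and uniformly. We will show that an instance in a block has expected cost at least $\lambda-o(1)$.

Fix an instance, say the first, and condition on its lying in a specified block. Define a map $\psi$ on labels as follows.

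- If $j=1$, it is the identity. Put $B=Q$.
- If $j=0$, it merges $\mathbb F_Q$ into $B=\lceil\kappa\rceil$ nearly equal bins and keeps the other labels distinct.

In both cases, $\log(B+1)\le j\kappa+o(\kappa)$.

Consider the channel from the word on this block to

$$O=\big(\text{all instances, the complementary sets in this block, and }\psi(y_1)\big).$$

In the *real* experiment, the word is uniform in the code. In the *ideal* experiment, it has law $p^{\otimes n_0}$.

*Step 3: the experiments are close.* Let $n_l$ count the instances at point $l$ of the block, including the first instance. Let $U_l$ be the union of their complementary sets. In the ideal experiment, the information density is

$$\iota=\sum_l\iota_l+\iota',\qquad\iota_l=-\log p([K]\setminus U_l).$$

Here $\iota'$ is minus the log conditional probability of $\psi(y_1)$ given the rest of $O$.

The expected number of other instances in the block is

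$$\mu=\frac{(N-1)\phi}b\le\frac{(1-\gamma)m'\kappa}I=O\Big(\frac{m\kappa}q\Big).$$

Since $m'\kappa/I\ge\kappa/10$, Chebyshev's inequality shows that, with probability $1-o(1)$,

$$\sum_ln_l\le(1-\gamma/2)\,m'\kappa/I.\tag{11}$$

Also, $\mathbb E\sum_ln_l(n_l-1)\le(\mu^2+2\mu)/n_0$. If $n_lq>0.9$, then $n_l\ge2$ and $n_l(n_l-1)\ge0.4/q^2$. By Markov's inequality, with probability $1-O(m^2\kappa^2/n_0)=1-o(1)$,

$$n_lq\le0.9\quad\text{for all }l.\tag{12}$$

Condition on instances satisfying (11) and (12). The variables $\iota_l$ are then independent. They lie in $[0,\log(20/\lambda)]$, because

$$p([K]\setminus U_l)\ge a\big(1-0.9(K-1)/Q\big)\ge\lambda/20.$$

A single complementary set contains $*$ with probability $aq$. Its mutual information with the label is therefore at most

$$-aq\log\big(a(1-s/Q)\big)-(1-aq)\log(1-as/Q)=I+o(q)=(1+o(1))I.$$

Sets at the same point are independent given its label. Subadditivity of mutual information gives $\mathbb E\iota_l\le(1+o(1))n_lI$.

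Thus $\sum_l\iota_l$ has mean at most $(1-\gamma/2+o(1))m'\kappa$ and variance $O(m'\kappa)$. With probability $1-o(1)$, it is at most $(1-\gamma/3)m'\kappa$.

The variable $\psi(y_1)$ takes at most $B+1$ values, so

$$\Pr\big(\iota'>\log(B+1)+\sqrt\kappa\big)\le e^{-\sqrt\kappa}.$$

Altogether, $\iota\le\Gamma:=m\kappa-\gamma\kappa/4$ with probability $1-o(1)$. On the other hand, $\log Q^m=m\kappa-o(\kappa)$. Lemma 4 now gives $\mathbb E\Delta=o(1)$.

Fix a regular code with $\Delta=o(1)$. By symmetry, the same bound holds for every block and every instance index. Given the instances, the complementary sets outside the block are independent of its word. Appending them to both experiments does not increase the distance.

*Step 4: the ideal cost.* Replace $\mathbb I(y_1\notin C_1)$ in (1) by $\mathbb I(\psi(y_1)\notin\psi(C_1))$. This can only lower the cost. The modified cost lies in $[0,2]$ and depends only on the experiment's output and the rule's randomness. Its real and ideal expectations therefore differ by $o(1)$.

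Let $l$ be the position of the first instance. Other instances at $l$ exclude at most $s\mu/n_0=o(K)$ labels in expectation. Hence, with probability $1-o(1)$,

$$M_0:=|\mathbb F_Q\setminus U_l|=(1-q+o(1))K=(1+o(1))(K-1-s).$$

In the ideal experiment, the posterior of $y_1$ given the dataset is $p$ conditioned on avoiding $U_l$. It gives equal mass to these $M_0$ labels. By (3), their total mass is at least

$$\frac{aM_0/Q}{1-a+aM_0/Q}=\lambda+o(1).$$

If $j=1$ and $C_1$ contains $i$ of these labels, its conditional cost is at least

$$(\lambda-o(1))\Big(1-\frac i{M_0}\Big)+\lambda\frac{i-1}{K-1-s}\ge\lambda-o(1).$$

If $j=0$, there are three kinds of output. Leaving the instance unchanged costs $\lambda$. Guessing $*$ costs at least $\lambda-o(1)$. Any other guess has modified cost at least $1-\lceil Q/B\rceil/M_0=1-o(1)$.

*Step 5: conclusion.* Each instance lies in a block with probability $\phi$, and costs are nonnegative. Every rule of the relevant type therefore satisfies

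$$\mathbb E[\epsilon+\lambda u]\ge\phi(\lambda-o(1))\ge(1-\gamma-o(1))\,\lambda\min\Big\{1,\frac{(d-j)\kappa}{NI}\Big\}.$$

The estimates are uniform in $N,d,s$. Letting $\gamma\to0$ slowly with $K$ proves the theorem. ∎

## C Proof of Corollary 1

Take $\lambda=1$. Then $w=1$ and $I=\log\frac{K-1}{K-1-s}$.

For the upper bound, run the PLG version for a dataset of size $N+1$, with the test point as the processed instance. Return its classifier $g$, which depends only on the other $N$ examples. Return any classifier in the cases where the method leaves the instance unchanged without constructing $g$. The test error is at most the expected cost bounded in Appendix A, since

$$\mathbb I(g(x)\ne h(x))\le r(x)+(1-r(x))\mathbb I(g(x)\ne h(x)).$$

For the lower bound, turn any learner into a PLG rule on $N+1$ instances. Predict each label from the other $N$ examples. Leave the instance unchanged if its own complementary set refutes the prediction, and output the prediction otherwise. The expected cost of this rule equals the learner's test error, so Theorem 2 applies.

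Finally, put $v=d\kappa/I\ge\kappa/10$. The ratio of $\min\{1,v/(N+1)\}$ to $\min\{1,v/N\}$ lies in $[v/(v+1),1]$, and hence tends to one uniformly. ∎
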